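# Sample Complexity of Separable Dictionary Learning Beyond the Number of Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Kronecker product of small dictionaries has few parameters, and known generalization bounds scale as their number $h$ times the logarithm of a Lipschitz constant. We show that this logarithm is unavoidable, even when it is exponentially larger than $h$. For sparsity-constrained coding in $\mathbb R^m$ with square factors and lower restricted isometry constant $\delta$, the worst-case sample complexity of uniform convergence is $h\cdot\min\{\log\frac1{1-\delta},m\}$. This holds up to constants depending only on the number of factors, once $\log\frac1{1-\delta}$ exceeds a multiple of $\log m$. Without an isometry assumption, $z$ factors of size $10\times10$ have $100z$ parameters and require $\Omega(4^z)$ samples. Larger factors of fixed size give $m^{1-\varepsilon}$ samples for $O(\log m)$ parameters. A second construction gives a similar separation for the $\ell^0$, arctangent and log-sum penalties.

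**Index Terms.** Dictionary learning, sparse coding, Kronecker product, restricted isometry, sample complexity, lower bounds.

## I. Introduction

Sparse models of images and multiway arrays often write a signal as $\mathbf x\approx\mathbf D\boldsymbol\alpha$ with a *separable* dictionary
$$\mathbf D=\mathbf D_0\otimes\mathbf D_1\otimes\cdots\otimes\mathbf D_p ,$$
see [2]. With $z=p+1$ factors of size $q\times q$, signals have dimension $m=q^z$, while the dictionary is described by $h=zq^2$ numbers. One expects a corresponding saving in training data.

Gribonval, Jenatton, Bach, Kleinsteuber and Seibert [1] made this precise, extending bounds of Maurer and Pontil [3] and Vainsencher *et al.* [4] to structured dictionaries. They bound the uniform deviation between empirical and expected coding costs by $O(\sqrt{\beta\log n/n})$ for $n$ samples, with $\beta\approx h\log L$ and $L$ a Lipschitz constant. For $k$-sparse codes, $L$ is controlled through a lower restricted isometry property (RIP) with constant $\delta$, which gives
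$$\beta=O\Big(h\log\frac{k}{1-\delta}\Big).\tag{1}$$
Their analysis excludes unrestricted $k$-sparse coding, and also non-coercive penalties such as the arctangent. Since $L$ enters only through a logarithm, one might hope that these exclusions are artifacts of the proof and that a bound polynomial in $h$ always holds.

We show that this hope fails, and by how much.

- **Optimality of (1).** For a fixed number of factors and the worst $k$, estimate (1) is tight over the whole range $\log m\lesssim\log\frac1{1-\delta}\lesssim m$. Beyond it, the sample complexity is of order $hm$.
- **An exponential gap.** Without the RIP, the sample complexity can be exponential in $h$, even for invertible dictionaries.
- **Penalized formulations.** A gap from $\mathrm{polylog}(m)$ parameters to $m^{1-\varepsilon}$ samples holds for every slowly varying coordinatewise penalty.

Earlier results for separable dictionaries are of a different order. Shakeri *et al.* [5] prove minimax lower bounds proportional to $h$ for estimating a generating dictionary, and [6], [7] study local identifiability. Ma *et al.* [8] obtain a bound of type (1) for two factors and $\ell^1$-bounded low-rank codes. For unstructured dictionaries, [4] shows that the $k$-sparse cost is not uniformly Lipschitz, but derives no statistical lower bound from this. To our knowledge, no lower bound superpolynomial in $h$ was known.

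Several of our tools are classical. Storing labels in the digits of a parameter comes from neural network theory [10], [11]. Kalmanovich and Kontorovich [12] recently made one parameter realize many sign patterns for polytopes, where the VC dimension remains polynomial in the number of parameters. Forcing discrete choices with a sparsity budget goes back to hardness reductions [13], and rescaling by powers of a large number is familiar from border rank [14]. Section VI borrows low-degree extensions and the zero-on-a-subcube identity from probabilistically checkable proofs [15], [16]. The new step is to make a product of small factors check a computation of exponential length.

Sections II and III give the notations and results. Sections IV and V treat the sparsity constraint, Section VI treats penalties, and Section VII contains examples.

## II. Notations

Fix sizes $q_0,\dots,q_p$ with $p\ge1$, and put $z=p+1$, $m=\prod_l q_l$ and $h=\sum_l q_l^2$. The class $\mathfrak D_{\rm sep}$ consists of the products $\bigotimes_l\mathbf D_l$ in which $\mathbf D_l\in\mathbb R^{q_l\times q_l}$ has unit-norm columns. For $0<\delta\le1$, its subclass $\mathfrak D_{\rm sep}(k,\delta)$ is defined by
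$$\|\mathbf D\boldsymbol\alpha\|_2^2\ge(1-\delta)\|\boldsymbol\alpha\|_2^2\quad\text{for all $k$-sparse }\boldsymbol\alpha .$$
We write $b=\log\frac1{1-\delta}$. The case $\delta=1$, $b=\infty$ imposes no restriction.

As in [1], a penalty $g$ and a sample $\mathbf X=[\mathbf x_1,\dots,\mathbf x_n]$ define
$$f_{\mathbf x}(\mathbf D)=\inf_{\boldsymbol\alpha}\tfrac12\|\mathbf x-\mathbf D\boldsymbol\alpha\|_2^2+g(\boldsymbol\alpha),\qquad F_{\mathbf X}(\mathbf D)=\tfrac1n\sum_{i=1}^n f_{\mathbf x_i}(\mathbf D).$$
The penalty $\chi_k$ is $0$ on $k$-sparse vectors and $+\infty$ elsewhere. For i.i.d. samples from a distribution $\mathbb P$ on the unit ball, we study
$$\Delta_n(g,\mathfrak D)=\sup_{\mathbb P}\ \mathbb E\sup_{\mathbf D\in\mathfrak D}\big|F_{\mathbf X}(\mathbf D)-\mathbb E f_{\mathbf x}(\mathbf D)\big|.$$
The sample complexity constant $\beta^\star=\sup_n n\Delta_n^2$ is the best $\beta$ such that $\Delta_n\le\sqrt{\beta/n}$ for all $n$.

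We write $[t]=\{1,\dots,t\}$, and $\mathbf e_u$ for a standard basis vector. The letters $c,C$ denote positive absolute constants that may change from line to line.

## III. Main Results & Outline of the Approach

### A. The sparsity constraint

**Theorem 1.** *Assume $q_0\ge q_1\ge\dots\ge q_p\ge4$, $q_0\ge16$ and $b\ge C^z\log m$.*

1. *For all $k\in[m]$ and all $n$,*
$$\Delta_n(\chi_k,\mathfrak D_{\rm sep}(k,\delta))\le C\sqrt{h\min\{b,m\}/n}.$$
2. *There is $k\in[m]$ such that, for all $n$,*
$$\Delta_n(\chi_k,\mathfrak D_{\rm sep}(k,\delta))\ge c\min\Big\{1,\sqrt{c^z\,h\min\{b,m\}/n}\Big\}.$$

Thus the factor $\log n$ in [1] can be removed, but the factor $b$ cannot. For many small factors, the following explicit form is more informative.

**Corollary 1.** *Let $q_0=\dots=q_p=q\ge10$, so that $h=zq^2$. There is $k$ such that, for all $n$,*
$$\Delta_n(\chi_k,\mathfrak D_{\rm sep})\ge\frac1{1100}\min\Big\{1,\sqrt{(\lfloor q/2\rfloor-1)^{z-1}/n}\Big\}.$$

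### B. Slowly varying penalties

Call $\psi:\mathbb R\to[0,\infty)$ *admissible* if it is even, non-decreasing on $[0,\infty)$ and not identically zero, with $\psi(0)=0$ and $\psi(2t)/\psi(t)\to1$ as $t\to\infty$. Examples are $1_{t\ne0}$, $\arctan^2t$, $\log(1+|t|)$ and all capped or saturating sparsity penalties.

**Theorem 2.** *For every $\varepsilon>0$ there are $q$ and $C_\varepsilon$ with the following property. For all large $p$ there is $q_0\le C_\varepsilon p^2$ such that the sizes $(q_0,q,\dots,q)$ give $h\le C_\varepsilon\log^4m$, and for every admissible $\psi$ there is $\tau>0$ such that $g(\boldsymbol\alpha)=\tau\sum_j\psi(\alpha_j)$ satisfies*
$$\Delta_n(g,\mathfrak D_{\rm sep})\ge\sqrt{m^{1-\varepsilon}/n}\qquad\text{for all }n\ge m.$$

For the $\ell^0$ penalty, Lemma 3 gives $\beta^\star\le Chm$, so the exponent of $m$ is optimal.

### C. Outline

We index the coefficients by an atom of the first factor and a point of a product grid. The other factors are nearly singular, in such a way that representing a test signal forces one coefficient function to be almost constant on the grid. The sparsity budget then leaves room only for discrete choices at each grid point.

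One row of the Kronecker product combines all these choices into an integer and compares it with a single entry of the first factor. The coder must therefore spell out the digits of that entry, and the test signal queries one of them.

## IV. Shattering with Sparse Codes

**Proposition 1.** *Let $t,w,s_1,\dots,s_p$ be positive integers and $0<\zeta\le1/100$. Put*
$$S=\prod_l(s_l+1),\qquad k=(t+w+2)2^pS,\qquad N=t^2w\prod_ls_l .$$
*Assume $q_0\ge3t+3w+4$ and $q_l\ge2s_l+2$ for $l\in[p]$, and let $g=\chi_k$. There are unit vectors $\mathbf x_1,\dots,\mathbf x_N$ such that, for every $y\in\{0,1\}^N$, some invertible $\mathbf D_y\in\mathfrak D_{\rm sep}$ satisfies*
$$f_{\mathbf x_a}(\mathbf D_y)\le\zeta^2/8\ \text{ if }y_a=1,\qquad f_{\mathbf x_a}(\mathbf D_y)\ge1/128\ \text{ if }y_a=0,$$
$$\log\|\mathbf D_y^{-1}\|\le Cp\big(pwS+\log(t/\zeta)\big).\tag{2}$$

We build an unnormalized product $\mathbf G\otimes\mathbf T$, where $\mathbf T=\mathbf T_1\otimes\dots\otimes\mathbf T_p$, with the smallest sizes allowed. This suffices for two reasons. Normalizing the columns of each factor does not change the span of any set of atoms. Replacing a normalized factor $\mathbf D_l$ by $\mathbf D_l\oplus\mathbf I$ only adds atoms orthogonal to the old atoms and to the zero-padded signals, and it preserves the norm of the inverse.

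### A. The factors $\mathbf T_1,\dots,\mathbf T_p$

Let $\Omega_l=\{0,\dots,s_l\}\times\{\pm1\}$, with distinguished points $o_l=(0,1)$ and $*_l=(0,-1)$. The grid $U=\prod_l\Omega_l$ has $2^pS$ points, including $o=(o_l)_l$ and $*=(*_l)_l$.

Write its points as $u=(i,\sigma)$ with $i\in I=\prod_l\{0,\dots,s_l\}$, and put $\operatorname{sgn}u=\prod_l\sigma_l$. The *block* $U_i$ consists of the $2^p$ points with index $i$. Let $I^+=\prod_l[s_l]$.

Set
$$M=2^{p+2},\qquad K=M^{wS},\qquad W_0=K\lceil t/\zeta\rceil,\qquad\Theta=2^pW_0,$$
$$W_\lambda=M^{(\lambda-1)S}\quad(\lambda\in[w]),\qquad A=\big(100(t+w)|U|K\Theta\big)^4 .$$
All approximation errors will be multiples of
$$\omega=K|U|^2/A\qquad\text{and}\qquad\omega'=(t+w+1)\Theta K|U|\,\omega .$$
The choice of $A$ gives $1/A\le\omega\le\omega'\le\zeta/1000$.

Let $\pi_l=\prod_{1\le l'<l}(s_{l'}+1)$. The map $\nu(i)=\sum_li_l\pi_l$ is a bijection from $I$ onto $\{0,\dots,S-1\}$. Define $c_l(i_l,\sigma_l)=\sigma_lM^{i_l\pi_l}$, and for $F:\Omega_l\to\mathbb R$ let
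$$(\mathbf T_lF)(u)=\begin{cases}F(o_l),&u=o_l,\\ A^2\sum_{v}c_l(v)F(v),&u=*_l,\\ A\,(F(u)-F(o_l)),&\text{otherwise.}\end{cases}$$
The *checksum* of $F:U\to\mathbb R$ is
$$\mathcal C(F)=\sum_{i\in I}M^{\nu(i)}\sum_{u\in U_i}\operatorname{sgn}(u)F(u).$$
It is an integer when $F$ is integer-valued, and $|\mathcal C(F)|\le K|U|\,\|F\|_\infty$.

**Lemma 1.** *The matrix $\mathbf T$ is invertible. For every $F:U\to\mathbb R$:*

1. *$\mathbf T1=\mathbf e_o$, $(\mathbf TF)(o)=F(o)$, and $\|F-F(o)\|_\infty\le\omega\|\mathbf TF\|_2$.*
2. *$A^{-2p}(\mathbf TF)(*)=\mathcal C(F)$, and $\|A^{-2p}\mathbf TF-\mathcal C(F)\mathbf e_*\|_2\le\omega\|F\|_\infty$.*
3. *For $i\in I^+$, $\mathbf T1_{U_i}=A^p1_{U_i}$. If $F$ vanishes on $U_i$ and on every block with index outside $I^+$, then $\mathbf TF$ vanishes on $U_i$.*

*Proof.* Since $\sum_vc_l(v)=0$, we have $\mathbf T_l1=\mathbf e_{o_l}$. The equation $\mathbf T_lF=H$ is solved by $F(o_l)=H(o_l)$, by $F(u)=H(o_l)+H(u)/A$ for $u\ne o_l,*_l$, and by
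$$F(*_l)=H(o_l)+A^{-1}\sum_{v\ne o_l,*_l}c_l(v)H(v)-A^{-2}H(*_l).$$
Hence column $o$ of $\mathbf T^{-1}$ consists of ones, and all other entries are at most $K/A$ in modulus. This gives the first claim.

Row $*$ of $\mathbf T$ is $A^{2p}\mathcal C$, and the entries in the other rows are at most $A^{2p-1}K$ in modulus. This gives the second claim.

The identity in the third claim holds factor by factor. Finally, for $u\in U_i$, the value $(\mathbf TF)(u)$ depends only on the values of $F$ at points obtained by replacing some coordinates $u_l$ by $o_l$. Apart from $u$ itself, these points lie in blocks with index outside $I^+$. ∎

### B. The factor $\mathbf G$ and the test signals

Index the $N$ labels by $(j,r,\lambda,i)\in[t]\times[t]\times[w]\times I^+$, and set $y_{j,r,\lambda,i}=0$ for $i\in I\setminus I^+$. The labels are stored in the integers
$$a_{rj}=2^p\sum_{\lambda=1}^w\sum_{i\in I}(1-y_{j,r,\lambda,i})\,W_\lambda M^{\nu(i)}<K .$$
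Put $\eta_{rj}=a_{rj}/\Theta$, so that $0\le\eta_{rj}\le\zeta/(2t)$.

A coefficient vector for $\mathbf G\otimes\mathbf T$ is a family of functions on $U$, one per column of $\mathbf G$. We name these $3t+3w+4$ functions
$$E_0,\dots,E_t;\qquad Y_r,\ Y_r'\quad(r\in[t]);\qquad P_\lambda,\ Q_\lambda,\ R_\lambda\quad(0\le\lambda\le w),$$
and write $E=\sum_{j=0}^tE_j$. Each row of $\mathbf G$ is a linear form in them. The corresponding part of $(\mathbf G\otimes\mathbf T)\boldsymbol\alpha$ is obtained by applying $\mathbf T$ to that form.

The table lists the $3t+3w+4$ rows, together with the parts of the vector $\tilde{\mathbf x}$ attached to a query $(\bar j,\bar r,\bar\lambda,\bar i)$.

| | Row of $\mathbf G$ | Range | Part of $\tilde{\mathbf x}$ |
|---|---|---|---|
| G1 | $E$ | | $\mathbf e_o$ |
| G2 | $E_j$ | $j\in[t]$ | $1_{j=\bar j}\,\mathbf e_o$ |
| G3 | $A(Y_r+Y_r'-E-\sum_{j=1}^t\eta_{rj}E_j)$ | $r\in[t]$ | $0$ |
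| G4 | $A(P_\lambda+Q_\lambda+R_\lambda-E)$ | $0\le\lambda\le w$ | $0$ |
| G5 | $A^{-2p}Y_r$ | $r\in[t]$ | $1_{r=\bar r}\,\mathbf e_*$ |
| G6 | $A^{-2p}\big(\sum_{\lambda=0}^wW_\lambda(P_\lambda-Q_\lambda)-\Theta\sum_rY_r\big)$ | | $0$ |
| G7 | $(\sqrt2A)^{-p}R_\lambda$ | $0\le\lambda\le w$ | $1_{\lambda=\bar\lambda}\,2^{-p/2}1_{U_{\bar i}}$ |
| G8 | $A^{-2p-1}P_\lambda$ | $\lambda\in[w]$ | $0$ |

The vector $\tilde{\mathbf x}$ has norm $2$ and does not depend on $y$. The test signal is $\tilde{\mathbf x}/2$. For the given query, write $\theta_r=1+\eta_{r\bar j}\in[1,1.01]$.

### C. Queries with label 1

We construct a $k$-sparse $\boldsymbol\alpha$ whose residual with respect to $\tilde{\mathbf x}$ has norm at most $\zeta$.

Let $E_{\bar j}=1$, and let the other $E_j$ vanish. Let $Y_{\bar r}=\theta_{\bar r}\mathbf e_o$, let the other $Y_r$ vanish, and put $Y_r'=\theta_r-Y_r$.

At each point, exactly one of $P_\lambda,Q_\lambda,R_\lambda$ equals $1$ and the other two vanish. The choice is made block by block.

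- If $\lambda\ge1$ and $y_{\bar j,\bar r,\lambda,i}=0$, or if $\lambda=0$ and $i=0$, take $P_\lambda-Q_\lambda=\operatorname{sgn}$ on $U_i$.
- If $(\lambda,i)=(\bar\lambda,\bar i)$, take $R_\lambda=1$ on $U_i$.
- Otherwise take $P_\lambda=1$ on $U_i$.

There are $t+w+2$ nonzero coefficients per point, hence $k$ in total. By Lemma 1, rows G1–G4 and G7 are matched exactly.

Since $\operatorname{sgn}$ sums to zero on each block,
$$\sum_{\lambda=0}^wW_\lambda\,\mathcal C(P_\lambda-Q_\lambda)=\Theta+a_{\bar r\bar j}=\Theta\,\mathcal C(Y_{\bar r}).$$
The second claim of Lemma 1 now bounds the residuals of G5, G6 and G8 by $\zeta/2+2\omega$, $2\omega'$ and $2\omega'$ respectively. Their sum is at most $\zeta$, so $f\le\zeta^2/8$.

### D. Queries with label 0

Suppose that $\|\boldsymbol\alpha\|_0\le k$ and $\|(\mathbf G\otimes\mathbf T)\boldsymbol\alpha-\tilde{\mathbf x}\|_2\le1/4$. We show that the query has label $1$. This proves $f\ge1/128$ for queries with label $0$.

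*Step 1: the budget is exhausted.* By G1, G2 and Lemma 1, each of $E,E_1,\dots,E_t$ is uniformly within $2\omega$ of its value at $o$. Moreover,
$$|E(o)-1|\le\tfrac14,\qquad|E_j(o)-1_{j=\bar j}|\le\tfrac14\quad(j\in[t]).$$
So $E\ge0.7$, $E_{\bar j}\ge0.7$, and $|\sum_j\eta_{rj}E_j|\le0.01$ everywhere.

Lemma 1 also shows that the expressions in parentheses in G3 and G4 are uniformly at most $\omega$ in modulus. Thus $Y_r+Y_r'$ and $P_\lambda+Q_\lambda+R_\lambda$ vanish nowhere.

Every point therefore carries at least $1+t+(w+1)=k/|U|$ nonzero coefficients, and equality must hold at every point. Consequently $E_j=0$ for all $j\ne\bar j$, including $j=0$. Each pair $(Y_r,Y_r')$ and each triple $(P_\lambda,Q_\lambda,R_\lambda)$ has exactly one nonzero member at each point.

*Step 2: the coefficients are nearly discrete.* Let $\mu=E(o)\in[3/4,5/4]$, and let $J_r$ be the support of $Y_r$. Let $B_\lambda(u)$ equal $1$, $-1$ or $0$ according to whether $P_\lambda$, $Q_\lambda$ or $R_\lambda$ is nonzero at $u$. Step 1 gives
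$$\|Y_r-\mu\theta_r1_{J_r}\|_\infty\le4\omega,\qquad\|P_\lambda-Q_\lambda-\mu B_\lambda\|_\infty\le4\omega.$$
Coordinate $*$ of G5 yields
$$|\mu\theta_r\,\mathcal C(1_{J_r})-1_{r=\bar r}|\le\tfrac14+4\omega'<0.26.$$
Here $\mu\theta_r\in[0.75,1.27]$ and $\mathcal C(1_{J_r})$ is an integer. Hence $\mathcal C(1_{J_r})=1_{r=\bar r}$.

*Step 3: the digits are determined.* Coordinate $*$ of G6 now yields
$$\mu\,\Big|\sum_{\lambda=0}^wW_\lambda\,\mathcal C(B_\lambda)-\Theta-a_{\bar r\bar j}\Big|\le\tfrac14+4\omega'.$$
The expression between bars is an integer, so it is zero. Reducing modulo $K$, which divides $W_0$ and $\Theta$, we obtain
$$\sum_{\lambda=1}^w\sum_{i\in I}M^{(\lambda-1)S+\nu(i)}\Big[\sum_{u\in U_i}\operatorname{sgn}(u)B_\lambda(u)-2^p(1-y_{\bar j,\bar r,\lambda,i})\Big]\equiv0\pmod{M^{wS}}.$$
The exponents are distinct and smaller than $wS$. Each bracket has modulus at most $2^{p+1}<M$. Considering the lowest exponent with a nonzero bracket shows that all brackets vanish.

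When $y_{\bar j,\bar r,\lambda,i}=0$, this forces $B_\lambda=\operatorname{sgn}$ on $U_i$. Hence $R_\lambda=0$ on $U_i$.

*Step 4: the queried digit is read.* If the query had label $0$, then $R_{\bar\lambda}$ would vanish on $U_{\bar i}$ and on all blocks with index outside $I^+$. By Lemma 1, $\mathbf TR_{\bar\lambda}$ would vanish on $U_{\bar i}$. The residual of G7 would then have norm at least $1$, a contradiction.

### E. Conditioning

Rows G2, G1, G5, G3, G7 and G8, taken in this order, determine all $E_j,Y_r,Y_r',R_\lambda$ and the $P_\lambda$ with $\lambda\ge1$. Then G4 determines the $Q_\lambda$ with $\lambda\ge1$ and $P_0+Q_0$, and G6 determines $P_0-Q_0$.

Thus $\mathbf G$ is invertible, and the entries of $\mathbf G^{\pm1}$ are at most $A^{Cp}$ in modulus. Those of $\mathbf T_l^{\pm1}$ are at most $A^3$, and every factor has size at most $A$. After normalization, $\|\mathbf D_y^{-1}\|\le A^{Cp}$. Since $\log A\le C(pwS+\log(t/\zeta))$, this proves (2) and completes the proof of Proposition 1. ∎

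## V. Sample Complexity (Proof of Theorem 1)

### A. Lower bound

We use a standard consequence of shattering, proved in the Appendix.

**Lemma 2.** *Let $\mathbf x_1,\dots,\mathbf x_N$ lie in the unit ball, with $N\ge2$, and let $a\in\mathbb R$ and $\gamma>0$. Suppose that every $y\in\{0,1\}^N$ admits $\mathbf D_y\in\mathfrak D$ with $f_{\mathbf x_i}(\mathbf D_y)\le a$ when $y_i=1$, and $f_{\mathbf x_i}(\mathbf D_y)\ge a+\gamma$ when $y_i=0$. Then*
$$\Delta_n(g,\mathfrak D)\ge\frac\gamma8\min\{1,\sqrt{N/n}\}.$$

With $\zeta=1/100$, Proposition 1 provides $\gamma=1/129$. Taking $t=w=1$ and $s_l=\lfloor q/2\rfloor-1$ proves Corollary 1.

For Theorem 1, take $t=\lfloor(q_0-4)/6\rfloor\ge\max\{2,q_0/11\}$. Any choice of $w\le t$ and $s_l\le\lfloor q_l/2\rfloor-1$ meets the size conditions. The product $V=w\prod_ls_l$ can be as large as $m/(11\cdot5^p)$, and $wS\le2^pV$.

By (2) and the assumption $b\ge C^z\log m$, all $\mathbf D_y$ belong to $\mathfrak D_{\rm sep}(k,\delta)$ whenever $V\le V_0$, where $V_0=cb/(p^22^p)\ge1$. Increasing one of $w,s_1,\dots,s_p$ by one at most doubles $V$. We can therefore choose them so that
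$$c^z\min\{b,m\}\le V\le V_0 .$$
Since $h\le zq_0^2$, we get $N=t^2V\ge c^zh\min\{b,m\}$. Lemma 2 gives the second part of Theorem 1.

### B. Upper bound

We rely on two published results.

- Suppose a family of sets has $h$ real parameters, and membership is a Boolean combination of $J$ polynomial inequalities of degree at most $D$. Then its VC dimension is at most $2h\log_2(8eDJ)$ [9, Theorem 2.2].
- For $[0,1]$-valued functions, the expected uniform deviation is at most $C\sqrt{v/n}$ if their subgraphs have VC dimension at most $v\ge1$. It is also at most $Cn^{-1/2}\int_0^1\sqrt{1+\log\mathcal N(\epsilon)}\,d\epsilon$, where $\mathcal N$ is the covering number in the supremum norm [17, Theorems 2.6.7 and 2.14.1].

**Lemma 3.** *Assume all $q_l\ge2$. For $g=\chi_k$ and for $g=\tau\|\cdot\|_0$, we have $\Delta_n(g,\mathfrak D_{\rm sep})\le C\sqrt{hm/n}$. For $\delta<1$,*
$$\Delta_n(\chi_k,\mathfrak D_{\rm sep}(k,\delta))\le C\sqrt{h(b+\log m)/n}.$$

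*Proof.* Let $\mathbf D_J$ be a set of columns with Gram determinant $d_J>0$, and let $d_{J,\mathbf x}$ be the Gram determinant after appending $\mathbf x$. The squared distance from $\mathbf x$ to their span is $d_{J,\mathbf x}/d_J$.

For either penalty, the condition $f_{\mathbf x}(\mathbf D)\le u$ is therefore a Boolean combination of at most $2^{m+1}$ polynomial inequalities. These have degree at most $4zm$ in $\mathbf x$, $u$ and the $h$ entries of the factors. The subgraphs have VC dimension at most $Chm$, which gives the first bound.

For the second, we combine the Lipschitz argument of [1], [4] with chaining. On $\mathfrak D_{\rm sep}(k,\delta)$, optimal codes satisfy $\|\boldsymbol\alpha\|_1\le L=\sqrt{k/(1-\delta)}$. With $\|\cdot\|_{1\to2}$ the largest column norm, it follows that
$$|f_{\mathbf x}(\mathbf D)-f_{\mathbf x}(\mathbf D')|\le L\|\mathbf D-\mathbf D'\|_{1\to2}\le L\sum_l\|\mathbf D_l-\mathbf D_l'\|_{1\to2}.$$
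Covering each column of each factor gives $\mathcal N(\epsilon)\le(CzL/\epsilon)^h$, and the entropy integral gives the claim. ∎

Since $b\ge\log m$, Lemma 3 completes the proof of Theorem 1. ∎

## VI. Slowly Varying Penalties (Proof of Theorem 2)

The construction of Section IV can be defeated by one extra atom, which is cheap under a penalty. We now encode the choices by low-degree polynomials, so that an incorrect representation needs many extra atoms. The auxiliary notation below is independent of Section IV.

### A. Levels

Fix an integer $s\ge1$. Let $\Gamma=\{0,\dots,8s-1\}$ and $U=(\Gamma\times\{\pm1\})^p$, so that $q=16s$. The grid $U$ is a union of $2^p$ *sheets* $\Gamma^p\times\{\sigma\}$, and $F^\sigma$ denotes the restriction of $F$ to a sheet. "Degree" means degree in each variable separately.

Choose algebraically independent reals $\xi_0,\xi_1,\dots,\xi_p$, with $\xi_0>0$ large as specified below, and put $\xi=(\xi_1,\dots,\xi_p)$. In factor $l$, consider the following spaces $V_0\subset\dots\subset V_4$ of functions on $\Gamma\times\{\pm1\}$:

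- $V_0$ consists of the constants.
- $V_1$ requires $F(\cdot,1)=F(\cdot,-1)$ to be a polynomial of degree at most $s$.
- $V_3$ requires both $F(\cdot,\pm1)$ to be polynomials of degree at most $2s$.
- $V_2$ is the kernel in $V_3$ of $F\mapsto F(\xi_l,1)-F(\xi_l,-1)$.
- $V_4$ contains all functions.

Choose a basis of linear functionals, divided into classes $0,\dots,4$, such that $V_a$ is the common kernel of the classes above $a$. We take $F(0,1)$ as class 0, and the differences $F(j,1)-F(0,1)$, $j\in[s]$, as class 1. Class 3 is a single functional extending the one that defines $V_2$.

Let $\kappa=p(p+2)$, and give the five classes the weights $0,\ 1,\ p+1,\ p+2,\ \kappa+1$. Tensor products of the functionals are coordinates on $\mathbb R^U$, with weights defined by addition. Say that $F$ has *level* $a$ if all its coordinates of weight greater than $a$ vanish. The choice of weights gives the following description.

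- Level $-1$ means $F=0$.
- Level $0$ means that $F$ is constant. Its only coordinate of weight $0$ is that constant.
- Level $p$ means that $F$ is the same polynomial of degree at most $s$ on all sheets. Its coordinates of weight $p$ are, for $i\in[s]^p$,
$$\partial_iF=\sum_{J\subset[p]}(-1)^{|J|}F(i\text{ with its entries in }J\text{ set to }0).$$
- Level $\kappa$, or equivalently $\kappa+\frac12$, means that every $F^\sigma$ is a polynomial of degree at most $2s$. Its only coordinate of weight $\kappa$ is $\mathcal C(F)=\sum_\sigma(\prod_l\sigma_l)F^\sigma(\xi)$.
- Level $\kappa-\frac12$ means level $\kappa$ together with $\mathcal C(F)=0$.

### B. A system of exact constraints

Let $Z(X)=\prod_{j=0}^s(X-j)$ and $\ell_j(X)=(-1)^{s-j}\binom sjZ(X)/(X-j)$. For $i\in\{0,\dots,s\}^p$, put $\ell_i=\prod_l\ell_{i_l}(X_l)$. This integer polynomial equals $(s!)^p$ at $i$ and vanishes on the rest of $\{0,\dots,s\}^p$.

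Given labels $y_i$ for $i\in[s]^p$, set $y_i=0$ for the other $i\in\{0,\dots,s\}^p$, and define
$$B=\sum_i(1-y_i)\ell_i .$$

The coefficient functions are $E,Y,Y'$ and $p+3$ groups of $w$ pairs $(P_\lambda,Q_\lambda)$, where $w\ge2$ is chosen below. Each group defines a linear form
$$\sum_{\lambda=1}^{w-1}2^{\lambda-1}P_\lambda-2^{w-1}P_w .$$
Call these forms $R,R',H_0,\dots,H_p$. Binary values of the $P_\lambda$ produce exactly the integers in $[-2^{w-1},2^{w-1})$.

Say that $\boldsymbol\alpha$ is *feasible* if the following forms have the stated levels.

| Forms | Level |
|---|---|
| $P_\lambda+Q_\lambda-E$ for every pair | $-1$ |
| $Y+Y'-\xi_0E-R$ and $Y+Y'-\xi_0E-R'$ | $-1$ |
| $E$ | $0$ |
| $R/(s!)^p$ | $p$ |
| $Y/\xi_0$ | $\kappa$ |
| $H_0,\dots,H_p$ | $\kappa+\frac12$ |
| $B(\xi)(Y-\xi_0H_0)-\sum_{l=1}^pZ(\xi_l)H_l$ | $\kappa-\frac12$ |

Put $k=(2+(p+3)w)|U|$ and $\rho=(4s)^p/k\le1$.

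**Lemma 4.** *There is $w=O_s(p)$ such that the following hold for all $y$ and all $i\in[s]^p$.*

1. *If $y_i=1$, some feasible $\boldsymbol\alpha$ has $\|\boldsymbol\alpha\|_0=k$, $E=1$, $R=\ell_i$ and $\mathcal C(Y)=\xi_0+\ell_i(\xi)$.*
2. *If some feasible $\boldsymbol\alpha$ has $\|\boldsymbol\alpha\|_0<(1+\rho)k$, $E\ne0$, $\partial_iR\ne0$ and $\mathcal C(Y)\ne0$, then $y_i=1$.*

*Proof.* Suppose $y_i=1$, so that $B(i)=0$. Substituting the entries of $i$ one at a time gives $B=\sum_l(X_l-i_l)B_l$, with integer polynomials $B_l$ of degree at most $s$. Therefore
$$B\ell_i=\sum_lZ(X_l)\hat H_l,\qquad\hat H_l=(-1)^{s-i_l}\tbinom s{i_l}B_l\prod_{l'\ne l}\ell_{i_{l'}}(X_{l'}).$$
The $\hat H_l$ have degree at most $2s$. The sums of the absolute values of the coefficients of $\ell_i$, $B$, $B_l$ and $\hat H_l$ are $e^{O_s(p)}$. Their values on $\Gamma^p$ thus fit in $w=O_s(p)$ binary digits.

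Take $E=1$ and $R=R'=\ell_i$. On the sheet $\sigma=(1,\dots,1)$, take $Y=\xi_0+\ell_i$, $H_0=1$ and $H_l=\hat H_l$. Let $Y,H_0,\dots,H_p$ vanish on the other sheets. Put $Y'=\xi_0+\ell_i-Y$, use binary digits for the $P_\lambda$, and let $Q_\lambda=1-P_\lambda$. This proves the first claim.

For the second, rescale so that $E=1$. Call a point *good* if every pair $(P_\lambda,Q_\lambda)$, and also the pair $(Y,Y')$, has exactly one nonzero member there. A good point carries $k/|U|$ nonzero coefficients.

Any other point carries at least one more. Each pair $(P_\lambda,Q_\lambda)$ sums to $1$, so this is clear unless $Y=Y'=0$. In that case $R=R'=-\xi_0$ is not an integer. The groups defining $R$ and $R'$ then each contain a pair with two nonzero members, which more than compensates. Hence fewer than $(4s)^p$ points are not good.

By induction on $p$, a nonzero polynomial of degree at most $4s$ is nonzero at $(4s)^p$ or more points of $\Gamma^p$. On each sheet, such polynomials are therefore determined by their values at good points. This has two consequences.

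First, $R$ and all $H_l^\sigma$ take integer values at good points. Their coefficients are the unique solutions of rational linear systems, so they are rational. Hence $\mathcal C(H_l)=\hat H_l(\xi)$ for some rational polynomials $\hat H_0,\dots,\hat H_p$.

Second, $Y^\sigma(Y^\sigma-\xi_0-R)$ vanishes at good points, so it vanishes identically. Each $Y^\sigma$ is thus $0$ or $\xi_0+R$. It follows that $\mathcal C(Y)=n_0(\xi_0+R(\xi))$ for an integer $n_0$, which is nonzero by assumption.

The last row of the table now reads
$$B(\xi)\big[n_0(\xi_0+R(\xi))-\xi_0\hat H_0(\xi)\big]=\sum_{l=1}^pZ(\xi_l)\hat H_l(\xi).$$
By algebraic independence, this is an identity of polynomials. Setting the variable corresponding to $\xi_0$ to zero gives $n_0BR=\sum_lZ(X_l)\hat H_l$.

So $BR$ vanishes on $\{0,\dots,s\}^p$, and $R(i')=0$ whenever $y_{i'}=0$. This includes every $i'$ with a zero entry. Hence $R(i)=\partial_iR\ne0$, and $y_i=1$. ∎

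### C. From constraints to dictionaries

For a large parameter $A$, let the rows of $\mathbf T_l$ be the chosen functionals multiplied by $A^{\rm weight}$. Let the rows of $\mathbf G$ be the forms in the table multiplied by $A^{-\rm level}$. The matrix $\mathbf G$ has $q_0=3+2(p+3)w$ columns and $(p+3)w+p+7\le q_0$ rows, and we append zero rows to make it square.

Every coordinate of $(\mathbf G\otimes\mathbf T)\boldsymbol\alpha$ is a fixed linear form in $\boldsymbol\alpha$ multiplied by $A^{\rm weight-level}$. Feasibility means exactly that the forms with a positive exponent vanish.

Let $\mathbf x_i$ equal $1/2$ in the three coordinates corresponding to $E$, $\partial_iR/(s!)^p$ and $\mathcal C(Y)/\xi_0$, and $0$ elsewhere. These three coordinates have exponent zero, and $\|\mathbf x_i\|_2\le1$.

Every column of $\mathbf G$ appears in a form of level $-1$. Every column of $\mathbf T_l$ has a nonzero entry in class 4, because $V_3$ contains no standard basis vector. All columns of $\mathbf G\otimes\mathbf T$ therefore have norm of order $A^{\kappa'}$, where $\kappa'=1+p(\kappa+1)$.

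Let $\mathbf D_y$ be the normalized product, and set
$$\tau=\frac1{16k\,\psi(A^{\kappa'})}.$$
We continue to express coefficients relative to $\mathbf G\otimes\mathbf T$. By admissibility of $\psi$, a fixed nonzero coefficient costs $(1+o(1))/(16k)$ as $A\to\infty$. A coefficient bounded away from zero costs at least $(1-o(1))/(16k)$.

Choose $\xi_0$ so large that $\ell_i(\xi)^2/\xi_0^2\le\rho/8$ for all $i$. If $y_i=1$, use half of the vector from Lemma 4. The coordinates with a negative exponent tend to zero, so
$$\limsup_{A\to\infty}f_{\mathbf x_i}(\mathbf D_y)\le\frac1{16}+\frac\rho{64}.\tag{3}$$

If $y_i=0$, we claim that
$$\liminf_{A\to\infty}f_{\mathbf x_i}(\mathbf D_y)\ge\frac{1+\rho}{16}.\tag{4}$$
Otherwise, along some sequence $A\to\infty$, there are vectors $\boldsymbol\alpha_A$ of cost at most $c_0<(1+\rho)/16\le1/8$. Pass to a subsequence on which every coefficient converges in $[-\infty,\infty]$. Let $J$ be the set of coefficients with a nonzero limit. The penalty gives $|J|\le16kc_0<(1+\rho)k$.

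Since the residuals are bounded, the forms with a positive exponent tend to zero on $\boldsymbol\alpha_A$. Set the coefficients outside $J$ to zero, and then project orthogonally onto the feasible vectors supported in $J$. Both operations change $\boldsymbol\alpha_A$ by $o(1)$, since the linear system involved is fixed.

The residual in each coordinate of exponent zero is then at most $\sqrt{2c_0}+o(1)<1/2$. Hence $E$, $\partial_iR$ and $\mathcal C(Y)$ are all nonzero. Lemma 4 gives $y_i=1$, a contradiction. This proves (4).

There are finitely many pairs $(i,y)$. By (3) and (4), a single large $A$ meets the assumptions of Lemma 2 with $N=s^p$ and $\gamma=\rho/32$. Since $\rho=4^{-p}/O_s(p^2)$,
$$n\Delta_n^2\ge\frac{(s/16)^p}{O_s(p^4)}\qquad\text{for }n\ge m=q_0(16s)^p.$$
Choose $s$ such that $s/16>(16s)^{1-\varepsilon}$. The right-hand side then exceeds $m^{1-\varepsilon}$ for large $p$. Finally, $h=q_0^2+p(16s)^2=O_s(p^4)$, which proves Theorem 2. ∎

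## VII. Worked Examples

**Example 1 (Images).** Take two factors of size $q\times q$ and no isometry assumption. Here $h=2m$, while Theorem 1 gives $\max_k\beta^\star\asymp m^2$. This is the number of parameters of a fully unstructured $m\times m$ dictionary.

**Example 2 (Many small factors).** For $q=10$, Corollary 1 gives $\beta^\star\ge c\,4^z$ with $h=100z$. For fixed $q$ large enough in terms of $\varepsilon$, it gives $\beta^\star\ge m^{1-\varepsilon}$ for all large $z$, with $h=O_\varepsilon(\log m)$. Appending zero rows and repeating columns extends these lower bounds to rectangular and overcomplete factors.

**Example 3 (Empirical minimization).** Let $\mathbb P$ be uniform on the signals of Proposition 1, and let $n\le N/2$. Give label $1$ to the observed signals and label $0$ to the others. The dictionary $\mathbf D_y$ has empirical cost at most $\zeta^2/8$ and expected cost at least $1/256$. The all-ones labeling gives expected cost at most $\zeta^2/8$. Thus a dictionary that is empirically optimal up to an arbitrarily small tolerance can have constant excess risk.

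**Example 4 (A coercive penalty).** The log-sum penalty $\tau\sum_j\log(1+|\alpha_j|)$ satisfies assumptions A1–A4 of [1]. By Theorem 2, the factor $\log L$ in the main theorem of [1] cannot be replaced by any polynomial in $h$ and $\log m$, even under those assumptions.

## VIII. Conclusion and Discussion

For separable dictionaries, the number of parameters controls uniform convergence only together with a bound on the conditioning. With a fixed number of factors, the estimate $h\log L$ of [1] has the correct worst-case order until $\log L$ reaches the signal dimension. Without an isometry assumption, each parameter can cost of the order of $m$ samples.

The dictionaries used here are extremely ill-conditioned, as the upper bound shows they must be. Our lower bounds concern uniform convergence and approximate empirical minimization. We do not prove that every estimator over the full class $\mathfrak D_{\rm sep}$ needs this many samples. We also leave open the optimal dependence on $z$ in Theorem 1, and whether the convex $\ell^1$ penalty admits an exponential gap.

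## Appendix: Proof of Lemma 2

Let $\mathbb P$ be uniform on the $N$ signals, and let $n_i$ count the occurrences of $\mathbf x_i$ in the sample. Put $v_i=n_i/n-1/N$, and set $y_i=1$ exactly when $v_i>0$. Since $\sum_iv_i=0$,
$$\mathbb Ef_{\mathbf x}(\mathbf D_y)-F_{\mathbf X}(\mathbf D_y)=-\sum_iv_i\big(f_{\mathbf x_i}(\mathbf D_y)-a\big)\ge\frac\gamma2\|v\|_1.$$
The centered binomial variable $W=n_1-n/N$ has variance $V\ge n/(2N)$ and fourth moment at most $V+3V^2$. Hölder's inequality gives
$$\mathbb E|W|\ge\frac{V}{\sqrt{1+3V}}\ge\frac14\min\Big\{\frac nN,\sqrt{\frac nN}\Big\}.$$
The lemma follows from $\mathbb E\|v\|_1=(N/n)\,\mathbb E|W|$. ∎
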